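# Minimax estimation of diversification quotient: joint mixability and large portfolios

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han, Lin and Zhao (2025) showed that the empirical diversification quotient (DQ) of a fixed regular portfolio converges at rate $N^{-1/2}$ in the sample size $N$. We study how far this rate can hold uniformly, for i.i.d. data and a fixed level. For Value at Risk (VaR), let the marginals lie near given regular distributions, and let the dependence be arbitrary subject to a bound on the density of the standardized total loss. The minimax error is of order $N^{-1/2}$ if the given distributions are not jointly mixable. If they are, it is of order $N^{-1/3}$, unless their VaRs and their means have the same sum. In that case no estimator has a smaller worst-case error than a constant, at any sample size. For a large number $n$ of independent losses on $[0,1]$ with $s$-Hölder densities bounded away from zero, the minimax error is of order $\min\{1,N^{-1/2}+\sqrt n\,(N\log n)^{-(1+s)/2}\}$, and the empirical estimator is suboptimal. For Expected Shortfall (ES), if the standardized marginal and total losses have bounded densities, the empirical estimator attains the minimax rate $N^{-1/4}$, with constants free of $n$. The lower bounds require the constants defining the models to be sufficiently large.

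## 1 Introduction

The diversification quotient of Han, Lin and Wang (2025) compares the level at which individual positions are secured with the level at which their pooled capital secures the portfolio. Han, Lin and Zhao (2025) proved consistency and asymptotic normality of its empirical estimator for VaR and ES. They also observed that the estimator of the diversification ratio breaks down when the marginal risk measures sum to nearly zero, and that location invariance protects DQ from this failure. Their limit theorems concern one fixed portfolio. They leave open how many observations guarantee a given accuracy over a model, and whether another estimator needs fewer.

We answer these questions with matching upper and lower bounds. The difficulty comes from the structure of DQ. The pooled capital is estimated on the scale of the individual losses, but it is compared with the total loss, which varies on a much smaller scale in a well-diversified portfolio.

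We first fix the number of assets and leave the dependence unknown. The marginals range over a small neighborhood of given distributions with finite variances and Lipschitz densities positive at the VaR. The standardized total loss has an $r$-Hölder density, where $r\in[0,1]$ and $r=0$ means a bounded density. Exactly three cases occur, with minimax errors of order $N^{-1/2}$, $N^{-(1+r)/(3+r)}$ and $1$ (Theorem 1). The case is decided by *joint mixability*, the existence of a coupling with constant sum (Wang, Peng and Yang, 2013; Wang and Wang, 2016), and by whether that constant equals the pooled VaR. At level $\alpha<1/2$, the last case is impossible for $n<1/\alpha$ and occurs with normal mixtures for every $n>1/\alpha$ (Proposition 1).

We next let the number of assets grow. For independent losses on $[0,1]$ with $s$-Hölder densities bounded away from zero, we find the minimax rate (Theorem 2) and the worst-case rate of the empirical estimator (Theorem 3). Uniform consistency is possible exactly when $N\gg n^{1/(1+s)}/\log n$, whereas the empirical estimator needs $N\gg\sqrt n$ however large $s$ is. Finally, the empirical DQ based on ES is uniformly consistent on all these models, although its minimax rate under a variance assumption is slower than $N^{-1/2}$ (Theorem 4).

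The results on large portfolios are related to work on averages of sample quantiles, where accumulation of bias is well known; see Volgushev, Chao and Cheng (2019) and Chiang and Wu (2026). The closest result is due to Bourarach, Heck and Patilea (2026). They estimate the mean quantile function of a population from $n$ randomly drawn distributions. For $s>0$ and $L^2$ loss, they obtain the minimax rate $n^{-1/2}+N^{-(1+s)}+(N\log 2n)^{-(1+s)/2}$, using debiased order statistics and moment matching. Their last term has the same origin as ours. However, DQ requires the average quantile of the given assets, at a single level, to accuracy $o(n^{-1/2})$, which is below their first term. We must therefore control the stochastic error down to order $(nN)^{-1/2}$, and our lower bound must move the quantiles while nearly preserving the law of the total loss.

Matching moments and estimating an approximation without bias go back to Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011); see also Collier and Comminges (2019). We use Poisson sampling as in Wu and Yang (2016) and a frequency cutoff as in Zhou and Li (2019). The lower bound for ES uses a rare large loss, in the spirit of Bahadur and Savage (1956).

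Section 2 fixes notation. Sections 3 and 4 treat unknown dependence and large portfolios, Section 5 turns to ES, and Section 6 concludes. The proofs are in Appendix A.

## 2 Definitions and preliminaries

Fix $\alpha\in(0,1)$ and put $q=1-\alpha$. Let $\mathbf X=(X_1,\dots,X_n)$, $n\ge2$, be a vector of losses, and let $G$ be the distribution function of $S=\sum_iX_i$. For $X\sim F$, set
$$\mathrm{VaR}_\beta(X)=F^{-1}(1-\beta),\qquad \mathrm{ES}_\beta(X)=\int_0^1\mathrm{VaR}_{\beta u}(X)\,du .$$

**Definition 1** (Han, Lin and Wang, 2025). For $\rho\in\{\mathrm{VaR},\mathrm{ES}\}$, with $\inf\varnothing=1$,
$$\mathrm{DQ}^\rho_\alpha(\mathbf X)=\frac1\alpha\inf\Big\{\beta\in(0,1):\rho_\beta(S)\le\sum_{i=1}^n\rho_\alpha(X_i)\Big\}.$$

In particular,
$$\alpha\,\mathrm{DQ}^{\mathrm{VaR}}_\alpha(\mathbf X)=1-G(t),\qquad t=\sum_i\mathrm{VaR}_\alpha(X_i).\tag{1}$$

We observe i.i.d. copies $\mathbf X^{(1)},\dots,\mathbf X^{(N)}$ of $\mathbf X$. The empirical estimator is the DQ of their empirical distribution. For VaR it equals $(1-\widehat G(\hat t))/\alpha$, where $\widehat G$ is the empirical distribution function of $S$ and $\hat t=\sum_i\hat t_i$ is the sum of the marginal sample quantiles.

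For a class $\mathcal P$ of laws of $\mathbf X$, the minimax risk is
$$R_N^\rho(\mathcal P)=\inf_T\sup_{\mathcal P}\mathbb E\,\big|T-\mathrm{DQ}^\rho_\alpha(\mathbf X)\big|,$$
where $T$ ranges over all estimators. By Jensen's inequality, allowing randomization does not change it. We write $\widehat R_N^\rho(\mathcal P)$ for the supremum when $T$ is the empirical estimator. The notation $a\asymp b$ means that $a/b$ lies between two positive constants.

Since DQ is invariant under location and scale, we impose regularity on the standardized total loss. Let $r\in[0,1]$ and $K>0$.

**Assumption 1.** The loss $S$ has mean $\mu$ and variance $\sigma^2\in(0,\infty)$, and $(S-\mu)/\sigma$ has a density $g_0$ with $|g_0(x)-g_0(y)|\le K|x-y|^r$ for all $x\ne y$.

For $r=0$ this says that $g_0\le K$.

## 3 Minimax rates under unknown dependence

Let $\mathbf F=(F_1,\dots,F_n)$ be given reference distributions, with means $\mu_i$ and quantiles $t_i=F_i^{-1}(q)$.

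**Assumption 2.** Each $F_i$ has finite variance and a Lipschitz density $f_i$ on $\mathbb R$ with $f_i(t_i)>0$.

Let $\mathcal P=\mathcal P(\mathbf F,\eta,r,K)$ consist of all laws of $\mathbf X$ that satisfy Assumption 1 and whose marginals $F_i'$ have densities $f_i'$ with
$$W_2(F_i',F_i)+\|f_i'-f_i\|_\infty\le\eta,\qquad i=1,\dots,n.\tag{2}$$
Here $W_2$ is the quadratic Wasserstein distance, and the primes are labels rather than derivatives.

The tuple $\mathbf F$ is *jointly mixable* if some vector $\mathbf Y$ with these marginals has a constant sum. Such a vector is called a joint mix. Put
$$d=\sum_{i=1}^n(t_i-\mu_i).$$

**Theorem 1** (Three regimes for $\mathrm{DQ}_\alpha^{\mathrm{VaR}}$). *Suppose that Assumption 2 holds and $r\in[0,1]$. There are $\eta_0,K_0>0$, depending only on $\mathbf F$ and $\alpha$, such that the following hold for $0<\eta\le\eta_0$ and $K\ge K_0$.*

*(i) If $\mathbf F$ is not jointly mixable, then $R_N^{\mathrm{VaR}}(\mathcal P)\asymp\widehat R_N^{\mathrm{VaR}}(\mathcal P)\asymp N^{-1/2}$.*

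*(ii) If $\mathbf F$ is jointly mixable and $d\neq0$, then $R_N^{\mathrm{VaR}}(\mathcal P)\asymp\widehat R_N^{\mathrm{VaR}}(\mathcal P)\asymp N^{-(1+r)/(3+r)}$.*

*(iii) If $\mathbf F$ is jointly mixable and $d=0$, then $R_N^{\mathrm{VaR}}(\mathcal P)=1/(2\alpha)$ for every $N$.*

*The implied constants depend only on $\mathbf F,\alpha,\eta,r$ and $K$.*

In (ii), a bounded density gives the cube-root rate, and the root-$N$ rate returns exactly at Lipschitz continuity. In (iii), the constant $1/(2\alpha)$ is a minimax estimator, because DQ takes values in $[0,1/\alpha]$. Thus $\mathrm{DQ}_\alpha^{\mathrm{VaR}}$ has a singularity of its own. Unlike that of the diversification ratio, it cannot be removed by shifting the losses.

The next result shows where the last two cases arise.

**Proposition 1.** *Suppose that Assumption 2 holds.*

*(a) If $\alpha<1/n$, case (iii) does not occur.*

*(b) If $\alpha<1/2$, identical normal marginals, and identical Student t marginals with more than two degrees of freedom, belong to case (ii).*

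*(c) If $1/n<\alpha<1/2$, there is $v>0$ such that $n$ copies of $(1-\frac1n)\mathrm N(0,v)+\frac1n\mathrm N(1,v)$ belong to case (iii).*

Part (b) covers the marginals simulated by Han, Lin and Zhao (2025), although our least favorable joint laws are not elliptical. At $\alpha=0.05$, part (c) applies from $21$ assets onward.

*Remark 1.* Every law used in the lower bounds of Theorem 1, and of Theorem 2 below, satisfies Assumption 3 of Han, Lin and Zhao (2025). That is, its marginal densities are positive at the VaRs, and $S$ has a bounded continuous density. Their central limit theorem applies to each such law separately. Our results concern uniformity over these laws.

## 4 DQ based on many independent assets

The hard cases in Theorem 1(ii) and (iii) are nearly perfect hedges. In a large portfolio, independence is enough to cause a similar difficulty.

For $s\ge0$, let $\mathcal I=\mathcal I(n,s,K)$ be the class of laws satisfying the following assumption.

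**Assumption 3.** The losses $X_1,\dots,X_n$ are independent, with densities $f_i$ on $[0,1]$ satisfying $1/K\le f_i\le K$. If $s>0$, then also $\|f_i\|_{C^s}\le K$.

With $k=\lceil s\rceil-1$, the $C^s$ norm is the sum of the supremum norms of the derivatives of orders $0,\dots,k$ and the $(s-k)$-Hölder constant of the $k$th derivative.

We construct an estimator that reduces the bias of each marginal quantile. Fix a real even Schwartz function $\kappa$ whose Fourier transform is supported in $[-1,1]$ and equals $1$ near $0$. Put
$$\lambda=\frac N2,\qquad \varepsilon_s=\frac1{12+8s},\qquad \Omega=\sqrt{\varepsilon_s\lambda\log n},$$
and define, for real $u$ and integers $b\ge0$,
$$Q(u)=\int_{\Omega(u-q)}^\infty\kappa(x)\,dx,\qquad \psi(b)=\sum_{j=0}^b\binom bj\frac{Q^{(j)}(0)}{\lambda^j}.$$
Draw independent Poisson variables $M_1,\dots,M_n$ with mean $\lambda$, independently of the data. Set
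$$T_i=\int_0^1\psi\big(\#\{k\le M_i:X_i^{(k)}\le x\}\big)\,dx,\qquad \widetilde{\mathrm{DQ}}=\frac1\alpha\Big(1-\widehat G\Big(\sum_iT_i\Big)\Big).\tag{3}$$
If some $M_i$ exceeds $N$, set $\widetilde{\mathrm{DQ}}=0$.

**Theorem 2** (Minimax rate). *Let $s\ge0$ and $K\ge K_0(\alpha,s)$. For all $n\ge n_0(\alpha,s,K)$ and $N\ge1$,*
$$R_N^{\mathrm{VaR}}(\mathcal I)\asymp\min\Big\{1,\ \frac1{\sqrt N}+\frac{\sqrt n}{(N\log n)^{(1+s)/2}}\Big\},$$
*with constants depending only on $\alpha,s$ and $K$. The estimator (3) attains this rate.*

**Theorem 3** (Rate of the empirical estimator). *Under the conditions of Theorem 2, with $\gamma=\min\{s,1\}$,*
$$\widehat R_N^{\mathrm{VaR}}(\mathcal I)\asymp\min\Big\{1,\ \frac1{\sqrt N}+\frac{\sqrt n}{N^{(1+\gamma)/2}}\Big\}.$$

As $n\to\infty$, the following conditions are therefore necessary and sufficient for uniform consistency. Here $a\gg b$ means $a/b\to\infty$.

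| Smoothness | Best estimator | Empirical estimator |
|---|---|---|
| $s=0$ | $N\gg n/\log n$ | $N\gg n$ |
| $0<s\le1$ | $N\gg n^{1/(1+s)}/\log n$ | $N\gg n^{1/(1+s)}$ |
| $s>1$ | $N\gg n^{1/(1+s)}/\log n$ | $N\gg\sqrt n$ |

*Remark 2.* In the least favorable portfolios, each VaR is close to the corresponding mean. For small $\alpha$ this describes skewed losses, such as small fluctuations combined with a rare default. If instead the VaRs exceed the means by a fixed margin, DQ tends to zero (Han, Lin and Wang, 2023, Theorem 2).

## 5 Comparison of VaR and ES

The ES of a nonconstant loss exceeds its mean, so the condition $d=0$ has no counterpart for ES. This leads to a guarantee that does not depend on the number of assets.

Let $\mathcal E=\mathcal E(n,r,K)$ consist of all laws satisfying Assumption 1 for which each $X_i$ has finite positive variance and a standardized density bounded by $K$.

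**Theorem 4** (Minimax rate for $\mathrm{DQ}_\alpha^{\mathrm{ES}}$). *Let $r\in[0,1]$ and $K\ge K_0(\alpha,r)$. For all $n\ge2$ and $N\ge1$,*
$$R_N^{\mathrm{ES}}(\mathcal E)\asymp\widehat R_N^{\mathrm{ES}}(\mathcal E)\asymp N^{-(1+r)/(4+2r)},$$
*with constants depending only on $\alpha,r$ and $K$.*

The classes $\mathcal P$ and $\mathcal I$ are contained in $\mathcal E(n,0,K')$ for a suitable $K'$. For $\mathcal I$, this constant does not depend on $n$, by Lemma A.3. Hence the empirical $\mathrm{DQ}_\alpha^{\mathrm{ES}}$ has error $O(N^{-1/4})$ even on the classes where $\mathrm{DQ}_\alpha^{\mathrm{VaR}}$ cannot be estimated uniformly.

*Remark 3.* The quantity $\alpha\,\mathrm{DQ}_\alpha^{\mathrm{ES}}$ is the buffered probability that $S$ exceeds the pooled ES. Mafusalov, Shapiro and Uryasev (2018) studied estimation of buffered probabilities at a known threshold. Here the threshold is estimated, and its error can be arbitrarily large relative to the standard deviation of $S$. The lower bound has a separate cause: a rare loss, absent from the sample, matters when the pooled ES lies at the upper endpoint of the ordinary losses.

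## 6 Conclusion

For regular marginals and unknown dependence, joint mixability and the gap $d$ determine the best uniform rate for $\mathrm{DQ}_\alpha^{\mathrm{VaR}}$, and no estimator improves on the empirical rate. For many bounded independent losses an improvement is possible. The saving in sample size is logarithmic when $s\le1$ and polynomial when $s>1$.

All results assume i.i.d. observations and a fixed level, and the estimator (3) uses the value of $s$. Serial dependence, levels tending to zero and adaptation to unknown smoothness are not treated here.

## Appendix A. Proofs of the main results

The positive constants $c$ and $C$ may change from line to line. By the Dvoretzky–Kiefer–Wolfowitz inequality, every univariate empirical distribution function satisfies $\mathbb E\|\widehat F-F\|_\infty\le CN^{-1/2}$. Consequently, for any random threshold $T$,
$$\Big|\,\mathbb E|\widehat G(T)-G(t)|-\mathbb E|G(T)-G(t)|\,\Big|\le CN^{-1/2}.\tag{A.1}$$
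Minimax risks decrease with $N$, so the lower bounds in Theorem 1(i), Theorem 1(ii) and Theorem 4 need only be proved for large $N$.

### A.1 Auxiliary lemmas

The first lemma collects standard testing bounds; see Tsybakov (2009, Chapter 2).

**Lemma A.1.** *(a) If the DQs of two laws $P_0,P_1$ in a class differ by at least $\Delta$, then*
$$R_N\ge\tfrac\Delta2\big(1-\mathrm{TV}(P_0^N,P_1^N)\big)\ge\tfrac\Delta4e^{-N\,\mathrm{KL}(P_1,P_0)}.$$
*(b) Suppose that two priors on the class give probability at least $1-\zeta$ to $\{\mathrm{DQ}\le a\}$ and $\{\mathrm{DQ}\ge a+\Delta\}$, respectively. If the induced laws of the sample are at total variation distance $\tau$, then $R_N\ge\frac\Delta4(1-2\zeta-\tau)$.*

The next lemma bounds the effect of an error in the threshold by its *relative* size. Put
$$p=\frac1{1+r},\qquad \nu=\frac{2(1+r)}{3+r}\le1.$$

**Lemma A.2.** *Let $Z$ have mean $0$, variance $1$ and a density $g_0$ as in Assumption 1. Put $H(x)=\mathbb P(Z>x)$ and $B(x)=\inf\{\beta\in(0,1):\mathrm{ES}_\beta(Z)\le x\}$. The following hold with constants depending only on $r$ and $K$.*

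*(a) We have $g_0\le C$. With $\mathrm{ES}_1(Z)=0$,*
$$\mathrm{ES}_{\beta_1}(Z)-\mathrm{ES}_{\beta_2}(Z)\ge c(\beta_2^p-\beta_1^p),\qquad 0<\beta_1<\beta_2\le1.\tag{A.2}$$

*(b) For $\Phi\in\{H,B\}$, $x>0$ and $y\in\mathbb R$,*
$$|\Phi(y)-\Phi(x)|\le C\min\{1,|y/x-1|\}^{\nu}.$$
*For $\Phi=H$ this also holds when $x<0$.*

*Proof.* (a) If $r>0$, then $g_0(x+y)\ge g_0(x)/2$ for $0\le y\le(g_0(x)/2K)^{1/r}$. Hence $H\ge c\,g_0^{1+1/r}$, that is, $g_0\le CH^{1-p}$. The last inequality also holds for $r=0$. It shows that $g_0$ is bounded and that $H^p$ is Lipschitz. Since $H(\mathrm{VaR}_\beta(Z))=\beta$,
$$\mathrm{VaR}_{\beta_1u}(Z)-\mathrm{VaR}_{\beta_2u}(Z)\ge cu^p(\beta_2^p-\beta_1^p).$$
Integrating over $u\in(0,1)$ gives (A.2).

(b) If $B(y)<\beta_1<\beta_2<B(x)$, then $y-x\ge\mathrm{ES}_{\beta_1}(Z)-\mathrm{ES}_{\beta_2}(Z)$. So (A.2) shows that $B^p$ is Lipschitz too. Both $H(x)$ and $B(x)$ are at most $x^{-2}$ for $x>0$, by Chebyshev's inequality and the Cauchy–Schwarz bound $\mathrm{ES}_\beta(Z)\le\beta^{-1/2}$.

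Let $e=|y/x-1|$. We may assume $0<e\le1/2$, so that $\Phi(x),\Phi(y)\le4x^{-2}$. The mean value theorem for $z\mapsto z^{1+r}$ gives
$$|\Phi(y)-\Phi(x)|\le C(x^{-2})^{1-p}\,|\Phi^p(y)-\Phi^p(x)|\le Ce\,x^{(1-r)/(1+r)}.$$
If $x\le e^{-(1+r)/(3+r)}$, the right side is at most $Ce^\nu$. Otherwise $|\Phi(y)-\Phi(x)|\le4x^{-2}\le4e^\nu$. For $x<0$, apply the result to $-Z$. ∎

The last lemma is a uniform form of the classical local limit theorem.

**Lemma A.3.** *Under Assumption 3, the characteristic functions of the $X_i$ satisfy $|\varphi_i(\omega)|\le\exp(-c\min\{\omega^2,1\})$, and the density $g$ of $S$ satisfies $g\le Cn^{-1/2}$. For each fixed $M$ and all $n\ge n_0(K,M)$, we have $g(x)\ge c(K,M)n^{-1/2}$ whenever $|x-\mathbb ES|\le M\sqrt n$.*

*Proof.* Each $f_i$ is a mixture giving weight $1/K$ to the uniform density. This yields the bound on $\varphi_i$ and shows that $\sigma^2\asymp n$. Applying the Cauchy–Schwarz inequality and Plancherel's identity to two factors gives
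$$\int_{|\omega|>1}\prod_i|\varphi_i(\omega)|\,d\omega\le2\pi Ke^{-c(n-2)}.$$
Fourier inversion now gives $g\le Cn^{-1/2}$.

By Lyapunov's theorem, the characteristic function of $(S-\mu)/\sigma$ tends to $e^{-\omega^2/2}$ along any sequence of laws in the class with $n\to\infty$. Its modulus is at most $e^{-c\omega^2}$ for $|\omega|\le\sigma$, and has integral $O(\sqrt n\,e^{-cn})$ elsewhere. Hence the standardized density converges to the normal density, uniformly in $x$ and over the class. ∎

### A.2 Proofs in Section 3

Let $\mathcal H=\{\mathbf y\in\mathbb R^n:\sum_iy_i=0\}$, and let $\mathbf W$ be a standard Gaussian vector on $\mathcal H$. The coordinate vectors are $\mathbf e_1,\dots,\mathbf e_n$. By location invariance we may assume $\mu_i=0$ in Theorem 1.

**Proof of Theorem 1.**

*Upper bounds in (i) and (ii).* Choose $a>0$ with $f_i\ge2a$ on $[t_i-2a,t_i+2a]$ for all $i$. Consider a law in $\mathcal P$ with marginal quantiles $t_i'$, and put $t'=\sum_it_i'$.

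Convergence in $W_2$ implies convergence of the means. It also implies convergence of the $q$-quantiles, since $f_i(t_i)>0$. For small $\eta_0$ we therefore have $f_i'\ge a$ on $[t_i'-a,t_i'+a]$ and $|t'-\mu|\ge|d|/2$.

Let $D_i=\|\widehat F_i-F_i'\|_\infty$. If $D_i<a^2$, then $|\hat t_i-t_i'|\le D_i/a$. Hence
$$\mathbb E\min\{1,|\hat t-t'|\}\le C\sum_i\mathbb ED_i\le CN^{-1/2}.\tag{A.3}$$

In case (i), let $\sigma_0$ be the infimum of the standard deviation of the sum over all couplings of $\mathbf F$. It is attained, by weak compactness and lower semicontinuity, so $\sigma_0>0$. The variables $F_i^{-1}(F_i'(X_i))$ form such a coupling, and each lies within $\eta$ of $X_i$ in $L^2$. Thus $\sigma\ge\sigma_0-n\eta\ge\sigma_0/2$ for small $\eta_0$. By Lemma A.2(a), $G$ is Lipschitz uniformly over $\mathcal P$. The bound follows from (A.1) and (A.3).

In case (ii), apply Lemma A.2(b) with $x=(t'-\mu)/\sigma$ and $y=(\hat t-\mu)/\sigma$. The scale $\sigma$ cancels, and
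$$|G(\hat t)-G(t')|\le C\min\{1,2|\hat t-t'|/|d|\}^\nu .$$
Jensen's inequality, (A.1) and (A.3) give the bound $CN^{-\nu/2}$.

*Lower bound in (i).* Start from independent losses with marginals $\mathbf F$. The density $g$ of their sum is bounded, Lipschitz and positive at $t=\sum_it_i$. Take a smooth function $b$ supported near $t_1$ with
$$\int b=0,\qquad \int_{-\infty}^{t_1}b=1,\qquad \int|b|=2,$$
and replace $f_1$ by $f_1+\theta b$. Let $V$ be the distribution function of $X_2+\dots+X_n$. By (1), the derivative of $\alpha\,\mathrm{DQ}_\alpha^{\mathrm{VaR}}$ at $\theta=0$ is
$$\frac{g(t)}{f_1(t_1)}-\int V(t-x)b(x)\,dx.$$
Since $V$ is continuous, this is positive when the support of $b$ is short enough. Fix such a $b$.

For large $N$, the laws with $\theta=0$ and $\theta=N^{-1/2}$ belong to $\mathcal P$, with $K_0$ depending only on $\mathbf F$. Their DQs differ by at least $cN^{-1/2}$, and their divergence is $O(1/N)$. Lemma A.1(a) gives the bound.

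*Lower bound in (ii).* On $\mathcal P$, the marginal $q$-quantiles are unique and $S$ is continuous. Hence
$$\alpha\,\mathrm{DQ}^{\mathrm{VaR}}_\alpha(\mathbf X)+q\,\mathrm{DQ}^{\mathrm{VaR}}_q(-\mathbf X)=1.$$
By reflection we may thus assume $d>0$. We shall place a narrow peak of the density of $S$ at the pooled VaR, and then move the pooled VaR without changing the law of $S$.

Let $\mathbf Y$ be a joint mix of $\mathbf F$, independent of $\mathbf W$, and put $\mathbf Y^0=\mathbf Y+\epsilon\mathbf W$. Fix $\epsilon>0$ so small that the marginals of $\mathbf Y^0$ satisfy (2) with $\eta/2$, and their $q$-quantiles $\tau_i$ have sum $d_0\in[d/2,2d]$. The vector $\mathbf Y^0$ has a continuous positive density on $\mathcal H$. Its marginal densities are positive, Lipschitz and bounded by $M=\max_i\|f_i\|_\infty$.

The set
$$\{\mathbf y\in\mathcal H:y_i<\tau_i-d_0/(2n)\text{ for all }i\}$$
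is relatively open and contains $(\tau_i-d_0/n)_i$. Let $\mathbf Y^1$ have a smooth density on $\mathcal H$ with compact support in this set. Let $\mathbf Y^\theta$ follow the mixture of the laws of $\mathbf Y^0$ and $\mathbf Y^1$ with weights $1-\theta$ and $\theta$. Define
$$\mathbf X^\theta=\mathbf Y^\theta+Z\mathbf e_1,\qquad Z\sim(1-m)\,\mathrm N(0,m)+m\,\mathrm N(\ell,1/N),\qquad m=N^{-(1+r)/(3+r)},$$
where $Z$ is independent of $\mathbf Y^\theta$ and $\ell\in[d_0/2,2d_0]$. The total loss is $Z$ for every $\theta$, and $\mathbb EZ^2\le Cm$ with $C$ depending only on $d$.

The pooled VaR of $\mathbf X^0$ is continuous in $\ell$, and it tends to $d_0$ uniformly in $\ell$ as $N\to\infty$. For large $N$, the intermediate value theorem lets us choose $\ell$ equal to this pooled VaR. Take $\theta=N^{-1/2}$.

We check that both laws belong to $\mathcal P$ for large $N$. Their marginals converge to those of $\mathbf Y^0$ in the distance (2). A normal density with variance $v$ has $r$-Hölder constant at most $v^{-(1+r)/2}$. So the standardized density of $Z$ has Hölder constant at most
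$$Cm^{(1+r)/2}\big(m^{-(1+r)/2}+mN^{(1+r)/2}\big)=2C,$$
again with $C$ depending only on $d$.

Let $t_i^0$ be the $q$-quantile of $X_i^0$, and put $x_i=t_i^0-\alpha\theta/(2M)$. We have $x_i\to\tau_i$, and $Z\to0$ in probability. For large $N$, the $i$th coordinate of $\mathbf Y^1+Z\mathbf e_1$ is therefore at most $x_i$ with probability at least $q+\alpha/2$. Consequently,
$$\mathbb P(X_i^\theta\le x_i)\ge(1-\theta)(q-\alpha\theta/2)+\theta(q+\alpha/2)\ge q.$$
The pooled VaR of $\mathbf X^\theta$ is thus at most $\ell-\alpha\theta/(2M)$. By (1),
$$\alpha\big(\mathrm{DQ}_\alpha^{\mathrm{VaR}}(\mathbf X^\theta)-\mathrm{DQ}_\alpha^{\mathrm{VaR}}(\mathbf X^0)\big)\ge\mathbb P\Big(\ell-\frac{\alpha}{2M\sqrt N}<Z\le\ell\Big)\ge cm.$$

The likelihood ratio of $\mathbf Y^1$ to $\mathbf Y^0$ is bounded and does not depend on $N$. The $\chi^2$ divergence of $\mathbf Y^\theta$ from $\mathbf Y^0$ is therefore $O(\theta^2)=O(1/N)$, and adding $Z\mathbf e_1$ cannot increase it. Since $\mathrm{KL}\le\chi^2$, Lemma A.1(a) gives $R_N\ge cm$.

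*Proof of (iii).* The constant $1/(2\alpha)$ gives the upper bound.

For the lower bound, let $\mathbf Y$ be a joint mix, so that $\sum_iY_i=\sum_it_i=0$. Let $Z$ be independent of $\mathbf Y$ with density $(1-|z|)_+$. Take a smooth $\phi:\mathbb R\to[0,1]$ with $\phi(0)=1$ that vanishes outside $(-1,1)$. For $w,\delta>0$, define
$$\mathbf X^\pm=\mathbf Y+\delta\Big(Z\pm3\phi\Big(\frac{Y_1-t_1}w\Big)\Big)\mathbf e_1 .$$

The total losses satisfy $|S^\pm/\delta|\le4$. The density of $S^\pm/\delta$ is a mixture of translates of the density of $Z$, so it is bounded by $1$ and is $1$-Lipschitz. Hence Assumption 1 holds with $K=16$.

Fix $w$. As $\delta\to0$, the maps $y\mapsto y\pm3\delta\phi((y-t_1)/w)$ converge to the identity in $C^1$. For small $\delta$ they are therefore increasing, and (2) holds. They send $t_1$ to $t_1\pm3\delta$, and adding $\delta Z$ changes a quantile by at most $\delta$. So the pooled VaR of $\mathbf X^+$ is at least $2\delta$, and that of $\mathbf X^-$ is at most $-2\delta$.

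Let $\pi_w=\mathbb P(|Y_1-t_1|<w)$. Outside this event, $\mathbf X^+=\mathbf X^-$ and $|S^\pm|\le\delta$. Thus
$$\alpha\,\mathrm{DQ}_\alpha^{\mathrm{VaR}}(\mathbf X^+)\le\pi_w,\qquad \alpha\,\mathrm{DQ}_\alpha^{\mathrm{VaR}}(\mathbf X^-)\ge1-\pi_w,$$
and the laws of the two samples are within $N\pi_w$ in total variation. For small $w$, Lemma A.1(a) gives
$$R_N\ge\frac{(1-2\pi_w)(1-N\pi_w)}{2\alpha}.$$
Letting $w\to0$ completes the proof. ∎

**Proof of Proposition 1.** (a) For a joint mix, the event $\{Y_i<t_i\text{ for all }i\}$ has probability at least $1-n\alpha>0$. On it, $\sum_i\mu_i=\sum_iY_i<\sum_it_i$, so $d>0$.

(b) A multiple of $\mathbf W$ is a joint mix with identical normal marginals. Multiplying it by a suitable independent common scale gives Student t marginals. Symmetry and $\alpha<1/2$ give $d>0$.

(c) We smooth the multinomial example in the proof of Theorem 1 of Han, Lin and Wang (2023). Let $I$ be uniform on $\{1,\dots,n\}$ and independent of $\mathbf W$. The vector $\mathbf Y=\mathbf e_I+\epsilon\mathbf W$ has sum $1$ and the stated marginals, with $v=\epsilon^2(1-1/n)$ and mean $1/n$.

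The probability $\mathbb P(Y_1>1/n)$ is continuous in $\epsilon$, with limits $1/n$ at $0$ and $1/2$ at $\infty$. It therefore equals $\alpha$ for some $\epsilon$, and then $d=0$. ∎

### A.3 Proofs in Section 4

Throughout, $\gamma=\min\{s,1\}$. Let $F$ be a marginal allowed by Assumption 3. The derivative of $F^{-1}$ is $w=1/(f\circ F^{-1})$. It is bounded by $K$, and for $s>0$ the chain rule gives $\|w\|_{C^s}\le C$.

**Proof of Theorem 2, upper bound.** Extend the sample to an infinite i.i.d. sequence, so that the $T_i$ are always defined and independent. Consider one asset, with distribution $F$. Let $Z(u)$ be the count in (3) at $x=F^{-1}(u)$. Then $Z$ is a Poisson process of rate $\lambda$ on $[0,1]$, and
$$T_i=\int_0^1\psi(Z(u))\,w(u)\,du.$$

We have $\mathbb E\binom{Z(u)}j=(\lambda u)^j/j!$ and
$$\mathbb E\big[(1+x)^{Z(u)}(1+y)^{Z(v)}\big]=\exp\{\lambda(ux+vy+(u\wedge v)xy)\}.$$
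The function $Q$ is entire, and $|Q^{(j)}|\le C\Omega^j$ on $\mathbb R$. Comparing coefficients and summing the absolutely convergent Taylor series gives
$$\mathbb E\psi(Z(u))=Q(u),\qquad \mathrm{Cov}\big(\psi(Z(u)),\psi(Z(v))\big)=\sum_{j\ge1}\frac{(u\wedge v)^j}{\lambda^jj!}Q^{(j)}(u)Q^{(j)}(v).\tag{A.4}$$

*Bias.* Integration by parts gives
$$\mathbb ET_i=Q(1)+\int_0^1\Omega\kappa(\Omega(u-q))F^{-1}(u)\,du.$$
Extend $F^{-1}$ by zero outside $[0,1]$. Its Taylor polynomial of degree $\lceil s\rceil$ at $q$ then approximates it within $C|u-q|^{1+s}$ on all of $\mathbb R$. The kernel has integral one, its moments of positive order vanish, and $|Q(1)|\le C\Omega^{-1-s}$. Therefore
$$|\mathbb ET_i-F^{-1}(q)|\le C\Omega^{-1-s}.\tag{A.5}$$

*Variance.* Put $U_j(u,v)=(u\wedge v)^jw(u)w(v)$ on $[0,1]^2$, and $U_j=0$ elsewhere. By (A.4),
$$\mathrm{Var}(T_i)=\sum_{j\ge1}\frac{V_j}{\lambda^jj!},\qquad V_j=\iint_{\mathbb R^2} U_j(u,v)\,Q^{(j)}(u)Q^{(j)}(v)\,du\,dv .$$
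Here $Q^{(j)}(u)=-\Omega^j\kappa^{(j-1)}(\Omega(u-q))$. Three integrations by parts in the Fourier representation of $\kappa$ give $|\kappa^{(j-1)}(x)|\le Cj^3(1+|x|)^{-3}$. Hence
$$\int_{\mathbb R}|Q^{(j)}(u)|\,|u-q|^a\,du\le Cj^3\Omega^{j-1-a},\qquad a\in\{0,\gamma\}.$$
In particular, $|V_1|\le C$.

For $j\ge2$ we have $\int_{\mathbb R}Q^{(j)}=0$, so we may subtract $U_j(q,q)$ from $U_j$ in the definition of $V_j$. On $\mathbb R^2$,
$$|U_j(u,v)-U_j(q,q)|\le Cj\big(|u-q|^\gamma+|v-q|^\gamma\big).$$
It follows that $|V_j|\le Cj^7\Omega^{2j-2-\gamma}$. Using $j^6\le C2^j$,
$$\mathrm{Var}(T_i)\le\frac C\lambda\big(1+\Omega^{-\gamma}e^{2\Omega^2/\lambda}\big)\le\frac CN\big(1+N^{-\gamma/2}n^{2\varepsilon_s}\big).\tag{A.6}$$

*Risk.* Chernoff's bound gives
$$\mathbb P(\max_iM_i>N)\le\min\{1,n(e/4)^{N/2}\}\le n^{1/4}(e/4)^{N/8}.$$
By Lemma A.3, $G$ is $Cn^{-1/2}$-Lipschitz. Combining (A.1), (A.5) and (A.6), the risk of (3) is at most
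$$C\Big(N^{-1/2}+\frac{\sqrt n}{(N\log n)^{(1+s)/2}}+N^{-1/2-\gamma/4}n^{\varepsilon_s}+n^{1/4}N^{-(1+s)/2}\Big).$$
The fourth term is at most a constant times the second. If $n^{\varepsilon_s}\le N^{\gamma/4}$, the third term is at most the first. Otherwise $N^\gamma<n^{4\varepsilon_s}$, and $s\le(1+s)\gamma$ gives $N^{s/2}\le n^{2\varepsilon_s(1+s)}$. The third term is then at most $N^{-(1+s)/2}n^{\varepsilon_s(3+2s)}$, which equals the fourth. Finally, the error never exceeds $1/\alpha$. ∎

The remaining proofs use three fixed distributions. For $a\in\{0,\pm1/4\}$, choose a quantile function $\Gamma_a$ mapping $[0,1]$ onto $[0,1]$, smooth away from $q$, with derivative bounded above and away from zero, such that
$$\Gamma_a(u)=\tfrac12+(u-q)+a|u-q|^{1+\gamma}\ \text{ near }q,\qquad\int_0^1\Gamma_a(u)\,du=\tfrac12.\tag{A.7}$$
To see that this is possible, impose the first condition on a short interval only. There are then extensions with integrals close to $\alpha/2$ and to $(1+\alpha)/2$, and a convex combination of them has integral $1/2$.

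Each of these distributions has mean and VaR equal to $1/2$. Its density satisfies Assumption 3 for $K$ large enough.

**Proof of Theorem 2, lower bound.**

*Step 1: a family of marginals.* Let $F_*=\Gamma_0^{-1}$. It is smooth, and $F_*(x)=q+x-1/2$ on a closed interval $J\subset(0,1)$ centered at $1/2$. Choose a smooth $\chi$ with compact support in $(0,1)$ such that $\chi=1$ on $J$ and $\int\chi=\int x\chi(x)\,dx=0$. Define
$$F^\theta(x)=F_*(x)-\chi(x)\Big(\theta+A\cos\frac{\pi(x-1/2)}h\Big),$$
where $|\theta|\le c_0$, $0<h\le1$ and $0\le A\le c_0h^{1+s}$. The constant $c_0\le1/8$ will be small.

The perturbation of the density has supremum norm at most $Cc_0$, and $C^s$ norm at most $Cc_0$ when $s>0$. For small $c_0$ and large $K_0$, all these marginals are therefore admissible. Their means are $1/2+O(A)$.

Let $G^{\boldsymbol\theta}$ be the distribution function of the sum of independent losses with marginals $F^{\theta_1},\dots,F^{\theta_n}$. Changing the $i$th parameter from $0$ to $\theta_i$ changes this function by $-\theta_i\,\chi*g_{-i}$, where $g_{-i}$ is the density of the sum of the other losses. The two vanishing moments give $|\hat\chi(\omega)|\le C\min\{\omega^2,\omega^{-2}\}$. By Lemma A.3 and Fourier inversion, $\|\chi*g_{-i}\|_\infty\le Cn^{-3/2}$. Hence
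$$\|G^{\boldsymbol\theta}-G^{\mathbf 0}\|_\infty\le Cn^{-1/2}\max_i|\theta_i|.\tag{A.8}$$
If $A\le n^{-1/2}$, the mean of $G^{\mathbf 0}$ is $n/2+O(\sqrt n)$. For $n\ge n_0$, Lemma A.3 then gives
$$G^{\mathbf 0}(n/2+y)-G^{\mathbf 0}(n/2+x)\ge c\,\frac{y-x}{\sqrt n},\qquad-\sqrt n\le x\le y\le\sqrt n.\tag{A.9}$$

*Step 2: the term $N^{-1/2}$.* Take $A=0$, and compare $\theta_i\equiv0$ with $\theta_i\equiv\theta=c_0(nN)^{-1/2}$. The pooled VaRs are $n/2$ and $n/2+n\theta$. By (A.8) and (A.9), the DQs differ by at least
$$c\sqrt n\,\theta-Cn^{-1/2}\theta\ge cN^{-1/2}$$
for $n\ge n_0$. The divergence per observation is at most $Cn\theta^2\le C/N$. Lemma A.1(a) gives $R_N\ge cN^{-1/2}$.

*Step 3: two priors.* Put $L=2\lceil\log n\rceil$ and suppose first that $N\ge L$. Take
$$h=\frac{c_0}{\sqrt{NL}},\qquad A=\min\{c_0h^{1+s},n^{-1/2}\}.$$
It suffices to prove $R_N\ge c\sqrt nA$. By Step 2 we may assume $\sqrt nA\ge N^{-1/2}$.

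Let $\xi+L/2$ be binomial with parameters $L$ and $1/2$. Let $\Pi_\pm$ be the law of $h\xi$ conditional on $(-1)^\xi=\pm1$. An $L$th difference annihilates polynomials of degree below $L$, so $\mathbb E[(-1)^\xi\xi^k]=0$ for $k<L$. The two priors therefore share the moments of $h\xi$ of order below $L$. In particular, they have mean $0$ and variance $h^2L/4$. They are supported on $|\theta|\le Lh/2\le c_0$.

Since $A\le h/3$, the equation $A_1=A\cos(\pi A_1/h)$ has a solution $A_1\in[A/2,A]$. Let $\theta=jh$ with $j$ an integer and $|\theta|\le c_0$. Direct substitution shows that the $q$-quantile of $F^\theta$ is
$$\tfrac12+\theta+(-1)^jA_1,$$
a point that lies in $J$ when $c_0$ is small.

Draw $\theta_1,\dots,\theta_n$ independently from $\Pi_\pm$. Their sum has standard deviation $(c_0/2)\sqrt{n/N}\le nA/16$. By Chebyshev's inequality, with probability at least $15/16$ the pooled VaR is at least $n/2+nA/4$ under $\Pi_+$, and at most $n/2-nA/4$ under $\Pi_-$.

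The error in (A.8) is at most
$$C\sqrt{L/(nN)}\le C\sqrt{L/n}\,\sqrt nA.$$
For $n\ge n_0$, (A.9) therefore gives the separation required in Lemma A.1(b), with $\Delta=c\sqrt nA$ and $\zeta=1/16$.

*Step 4: the priors are hard to distinguish.* The likelihood ratio of $F^\theta$ to $F^0$ is $1+\theta b$, where $b$ has mean zero and second moment $v\le C$ under $F^0$. Let $\mathcal L_\pm$ be the likelihood ratio of the $N$ observations of one asset, averaged over $\Pi_\pm$. Products of $b$ over distinct subsets of the observations are orthogonal. Since the moments below order $L$ agree,
$$\mathbb E_0(\mathcal L_+-\mathcal L_-)^2\le4\sum_{k\ge L}\binom Nkv^k\Big(\frac{Lh}2\Big)^{2k}\le4\sum_{k\ge L}\Big(\frac{evc_0^2}4\Big)^k\le5e^{-2L}$$
for small $c_0$.

The total variation distance is thus at most $2e^{-L}\le2n^{-2}$ for one asset, and at most $2/n$ for the whole sample. Lemma A.1(b) gives $R_N\ge c\sqrt nA$.

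Finally, if $N<L$, then $R_N\ge R_L\ge c$, because $\sqrt n\,(L\log n)^{-(1+s)/2}\ge1$ for $n\ge n_0$. ∎

**Proof of Theorem 3.** Each $\hat t_i$ is distributed as $F_i^{-1}(U)$, where $U$ is the order statistic of rank $\lceil Nq\rceil$ among $N$ uniform variables. The beta moments give $|\mathbb EU-q|\le C/N$ and $\mathbb E(U-q)^2\le C/N$. A first-order expansion, or the Lipschitz bound when $s=0$, yields
$$|\mathbb E\hat t_i-F_i^{-1}(q)|\le CN^{-(1+\gamma)/2},\qquad\mathrm{Var}(\hat t_i)\le C/N.$$
Independence, Lemma A.3 and (A.1) give the upper bound.

For the lower bound, Theorem 2 already gives $\widehat R_N\ge cN^{-1/2}$, so we may assume that $N$ is large. The probability that $U$ leaves a fixed neighborhood of $q$ is exponentially small, and $\sqrt N(U-q)$ has a nondegenerate normal limit. By (A.7),
$$\mathbb E\,\Gamma_{1/4}(U)-\mathbb E\,\Gamma_{-1/4}(U)\ge\tfrac12\mathbb E|U-q|^{1+\gamma}-Ce^{-cN}\ge cN^{-(1+\gamma)/2}.$$
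For one of these two distributions, the sample quantile therefore has absolute bias $b_N\ge cN^{-(1+\gamma)/2}$. Give all assets this distribution. Then $t=\mathbb ES=n/2$.

Let $C_1$ be a large constant. If $\sqrt n\,b_N<C_1N^{-1/2}$, the bound $\widehat R_N\ge cN^{-1/2}$ suffices. Otherwise, Chebyshev's inequality gives $|\hat t-t|\ge nb_N/2$ with probability at least $1/2$. Lemma A.3 and (A.1) then give
$$\widehat R_N\ge c\min\{1,\sqrt n\,b_N\}-CN^{-1/2}.$$
Together with $\widehat R_N\ge cN^{-1/2}$, this proves the claim. ∎

### A.4 Proof in Section 5

**Proof of Theorem 4.**

*Step 1: empirical ES.* Let $Z_1,\dots,Z_N$ be i.i.d. copies of a variable $Z$ with mean $0$ and variance $1$. Put
$$D=\sup_{a\in\mathbb R}\Big|\frac1N\sum_k(Z_k-a)_+-\mathbb E(Z-a)_+\Big|.$$
We can write $(z-a)_+-(-a)_+=zh_a(z)$, where $h_a$ is increasing with values in $[0,1]$. Introduce independent random signs $\epsilon_k$ and order the sample. Symmetrization, summation by parts and Doob's inequality give
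$$\mathbb ED\le\frac2N\,\mathbb E\max_j\Big|\sum_{k\ge j}\epsilon_kZ_{(k)}\Big|\le\frac4{\sqrt N}.$$
The formula $\mathrm{ES}_\beta(Z)=\min_a\{a+\mathbb E(Z-a)_+/\beta\}$ of Rockafellar and Uryasev (2002) implies
$$|\widehat{\mathrm{ES}}_\beta(Z)-\mathrm{ES}_\beta(Z)|\le D/\beta,\qquad\beta\in(0,1).\tag{A.10}$$

*Step 2: inversion.* Take $Z=(S-\mu)/\sigma$. Let $B$ be as in Lemma A.2, and let $\widehat B$ be its empirical version. Suppose that $\Delta=|\widehat B(x)-B(x)|>0$. Let $\beta_1<\beta_2$ divide the interval between $B(x)$ and $\widehat B(x)$ into three equal parts. Then $\beta_1\ge\Delta/3$ and $\beta_2\le2\beta_1$.

Either $\mathrm{ES}_{\beta_1}\le x<\widehat{\mathrm{ES}}_{\beta_2}$ or $\widehat{\mathrm{ES}}_{\beta_1}\le x<\mathrm{ES}_{\beta_2}$. In both cases, (A.10) and (A.2) give
$$D/\beta_1\ge\mathrm{ES}_{\beta_1}-\mathrm{ES}_{\beta_2}\ge c\Delta\beta_1^{p-1}.$$
Hence $D\ge c\Delta^{1+p}$, and Jensen's inequality yields
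$$\mathbb E\|\widehat B-B\|_\infty\le CN^{-(1+r)/(4+2r)}.\tag{A.11}$$

*Step 3: the threshold.* Now let $t=\sum_i\mathrm{ES}_\alpha(X_i)$, let $\hat t$ be its empirical version, and let $\sigma_i$ be the standard deviation of $X_i$. Applying Step 1 to each standardized marginal gives
$$\mathbb E|\hat t-t|\le CN^{-1/2}\sum_i\sigma_i .$$
Applying (A.2) to each of them, with $r=0$, $\beta_1=\alpha$ and $\beta_2=1$, gives $t-\mu\ge c\sum_i\sigma_i$.

Put $x=(t-\mu)/\sigma>0$ and $\hat x=(\hat t-\mu)/\sigma$. Then $\mathbb E|\hat x/x-1|\le CN^{-1/2}$, with $C$ free of $n$. The true and empirical DQs are $B(x)/\alpha$ and $\widehat B(\hat x)/\alpha$. By (A.11) and Lemma A.2(b), the risk is at most
$$CN^{-(1+r)/(4+2r)}+CN^{-(1+r)/(3+r)}.$$
The first term dominates, which proves the upper bound.

*Step 4: the lower bound.* It suffices to treat $n=2$. Splitting $X_2$ into $n-1$ equal parts changes neither DQ nor the information in the sample, and it preserves membership in the class.

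Let $S$ have density $\frac{1+r}2(1-|x|)^r$ on $(-1,1)$. Let $V$ be uniform on $[-1,1]$ and independent of $S$. Put
$$X_1=S/2+aV,\qquad X_2=S/2-aV.$$
The pooled ES is continuous in $a$, is less than $1$ at $a=0$, and tends to infinity with $a$. Choose $a$ so that it equals $1$. Since $S\le1$, we have $\mathrm{DQ}^{\mathrm{ES}}_\alpha(\mathbf X)=0$.

For the second law, add $\sqrt N\,I$ to $X_1$, where $I$ is an independent Bernoulli variable with mean $1/(2N)$. Variances increase by at most $1/2$, and convolution increases neither the supremum nor the Hölder constant of a density. So both laws belong to $\mathcal E$ for $K\ge K_0$. The laws of the two samples are within $1/2$ in total variation.

Let $S_*=S+\sqrt N I$ and let $t_*$ be the new pooled ES. Subadditivity gives $t_*\le1+\delta$, with $\delta=1/(2\alpha\sqrt N)$. Put
$$y=(4\sqrt N)^{-1/(2+r)},\qquad E=\{S>1-y\}\cup\{I=1\}.$$
We have $\mathbb P(S>1-y)=y^{1+r}/2$. For large $N$ we also have $\delta\le y$, and so
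$$\mathbb E[(S_*-t_*)\mathbf 1_E]\ge\frac{\sqrt N-2-\delta}{2N}-(y+\delta)\frac{y^{1+r}}2\ge\frac{\sqrt N-2-\delta}{2N}-\frac1{4\sqrt N}>0.$$
Thus $\mathrm{ES}_{\mathbb P(E)}(S_*)\ge\mathbb E[S_*\mid E]>t_*$. By Definition 1, the DQ of the second law is at least
$$\frac{\mathbb P(E)}\alpha\ge\frac{y^{1+r}}{2\alpha}=cN^{-(1+r)/(4+2r)}.$$
Lemma A.1(a) completes the proof. ∎
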